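# Minimum Cost Source Location with Link Installation in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of opening sources and buying link capacity at the same time in an undirected network, so that each vertex has a prescribed edge-connectivity to the sources. Demands are integers at most $k$. Link capacity is bought in integer units, at a fixed price per unit and up to a given bound. The problem contains both source location and rooted survivable network design, and to our knowledge the best ratio available for it was linear in $k$. We give a deterministic polynomial-time $2(1+\ln k)$-approximation algorithm. It also handles pairwise requirements and piecewise linear monotone concave supply costs.

As a consequence, undirected capacitated survivable network design with integer capacities at most $U$ is approximable within $2(1+\ln U)$ whenever all priced edges of capacity greater than one share an endpoint. This is optimal up to a factor $2+o(1)$ unless P = NP. If two such endpoints are allowed, the problem becomes as hard as finding a smallest $\ell$-edge subgraph of a bipartite graph. Finally, we obtain ratio 3 for the basic problem when either the opening costs or the demands are uniform.

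## 1 Introduction

A service can be protected against link failures by installing more servers or by building more links. The first option leads to *source location* and the second to *survivable network design*. Both have a well-developed approximation theory, but each takes the other decision as already made. We ask how well the two decisions can be made together.

Let $G=(V,E)$ be an undirected multigraph. On each edge $e$, up to $u(e)\in\mathbb Z_+$ units of capacity can be bought at price $w(e)\in\mathbb Q_+$ per unit. Edges of price zero represent the existing network. Each vertex has a demand $d(v)\in\mathbb Z_+$ and an opening cost $c(v)\in\mathbb Q_+\cup\{\infty\}$. The *source location problem with link installation* is

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in S}c(v)+\sum_{e\in E}w(e)y(e)\\[2pt]
\text{subject to} & \lambda_y(S,v)\ge d(v)\quad (v\in V),\\
& S\subseteq V,\quad y\in\mathbb Z^E,\quad 0\le y\le u .
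\end{array}\tag{1.1}
$$

Here $\lambda_y(S,v)$ is the maximum flow value between $S$ and $v$ under capacities $y$, taken to be infinite if $v\in S$. Let $k$ denote the largest demand.

The case $w=0$ is source location. It is polynomially solvable when $c$ or $d$ is uniform [1, 16]. Sakashita, Makino and Fujishige [15] proved that it is strongly NP-hard in general. They showed that its approximability is $\Theta(\ln D)$, where $D$ is the total demand, and their algorithm also handles concave supply costs; see [2] for an earlier logarithmic bound. Kortsarz and Nutov [12] obtained ratio $O(k)$ and studied the related problem in which *all* priced edges form a star. For $w=0$, ratio $O(\log k)$ follows by combining Wolsey's greedy theorem [18] with Frank's contrapolymatroid theorem [7], and we claim no novelty for that case.

If instead $S$ is fixed, (1.1) is a survivable network design problem, and Jain's algorithm [10] has ratio 2.

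Problem (1.1) is itself a case of *capacitated network design*. There each edge has a cost and an integer capacity, is bought whole or not at all, and given pairs of vertices must be joined by flows of given values. Opening a source amounts to buying an edge of capacity $k$ to an auxiliary hub. Goemans *et al.* [8] gave a ratio linear in the largest requirement, and Jain's theorem gives $2k$ for (1.1). Chakrabarty *et al.* [4] obtained ratio $O(\log |V|)$ when all pairs have the same requirement, and raised the question of which special cases are tractable. The general problem is Label Cover hard even for one pair [5]. Ravi and Sinha [14] combined facility location with network design in a different model, where demands are routed simultaneously and no fault tolerance is required.

We prove that (1.1) is approximable within $2(1+\ln k)$, so link installation preserves the logarithmic approximability of source location. More precisely, $k$ can be replaced by a bound $b\le k$ on the flow that a single source ever needs to supply, and arbitrary pairwise requirements are allowed (Theorem 5.6). In particular, capacitated network design with capacities at most $U$ has ratio $2(1+\ln U)$ when the priced edges of capacity greater than one share an endpoint (Corollary 5.7). For $U=1$ this is Jain's ratio. Figure 1 compares the two settings.

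| | Fixed network ($w=0$) | With link installation |
|---|---|---|
| $c$ uniform, $d$ arbitrary | polynomial [1, 16] | ratio $3$ (Theorem 5.9) |
| $c$ arbitrary, $d$ uniform | polynomial [1] | ratio $3$ (Theorem 5.9) |
| $c$ and $d$ arbitrary | $\Omega(\log k)$-hard [15] | ratio $2(1+\ln k)$ (Theorem 5.6) |

*Figure 1: Edge-connectivity requirements in undirected networks.*

The greedy method of [15] rests on submodularity, which fails once links are priced. Suppose that two vertices of demand 2 each have one existing link to an open source, and that a priced link joins them. Opening either vertex saves nothing, because the other still needs the priced link. Opening both saves its whole price.

We get around this by allowing a partial solution to *rent* supply at $v$, at price $c(v)$ per unit. Our main structural result, Theorem 5.3, is a subadditivity property of the rent that can be saved by opening one source and buying suitable links. Its proof merges one dual solution per source into a single family of cuts. Each link is then charged the maximum of its loads in these solutions, rather than their sum.

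The algorithm around this result uses known ideas. Buying a center together with its connections resembles the spiders of Klein and Ravi [11]. Solving a problem with scaled costs and then improving greedily follows Charikar and Guha [6] and Zelikovsky [19].

Section 2 fixes notation and states the general problem. Section 3 gives the lower bounds, and Section 4 reduces two extended problems to the general one. The algorithms are in Section 5, and Section 6 lists open questions.

## 2 Definitions and Preliminaries

We add a *hub* $s\notin V$, allow edges of $E$ to end at $s$, and write $V+s$ for $V\cup\{s\}$. Put $n=|V|$ and $m=|E|$. For $W\subseteq V$, let $\delta(W)$ be the set of edges with exactly one end in $W$. For a vector $x$, we write $x(X)=\sum_{i\in X}x(i)$. We use the convention $\infty\cdot 0=0$.

Each unordered pair of distinct vertices $a,a'\in V+s$ has a requirement $r(a,a')\in\mathbb Z_+$, and $k\ge1$ is the largest requirement. For $W\subseteq V$, put

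$$r(W)=\max\{r(a,a')\mid a\in W,\ a'\in (V+s)\setminus W\},\qquad r(\emptyset)=0 .$$

Our general problem is

$$
\begin{array}{ll}
\text{Minimize} & c(S)+w\cdot y\\
\text{subject to} & y(\delta(W))\ge r(W)\quad (W\subseteq V\setminus S),\\
& S\subseteq V,\quad y\in\mathbb Z^E,\quad 0\le y\le u .
\end{array}\tag{2.1}
$$

By the max-flow min-cut theorem, the constraints say that all requirements are met once $S$ is identified with $s$. Problem (1.1) is the case in which $s$ is isolated, $r(s,v)=d(v)$, and all other requirements are zero. A feasible pair $(S,y)$ is called a *design*. We assume that a design of finite cost exists. All numbers are encoded in binary.

Let $b_0$ be the least positive integer such that $u(\delta(\{v\}))\le b_0$ and $r(\{v\})\le b_0$ for every $v$ with $0<c(v)<\infty$. The *supply bound* of the instance is

$$b=\min\{k,b_0\}.$$

A function $p:2^V\to\mathbb Q$ is *skew-supermodular* if, for all $X,Y\subseteq V$,

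$$p(X)+p(Y)\le\max\{p(X\cap Y)+p(X\cup Y),\ p(X\setminus Y)+p(Y\setminus X)\}.\tag{2.2}$$

The function $r$ is skew-supermodular [7, 10]. For $y\ge0$, the cut function $f(W)=y(\delta(W))$ satisfies both

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\qquad f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X).\tag{2.3}$$

Hence $r-f$ is skew-supermodular as well.

A *family* is a finite multiset $\mathcal F$ of nonempty subsets of $V$, and $p(\mathcal F)=\sum_{W\in\mathcal F}p(W)$. It is *laminar* if any two members are disjoint or nested. A set *separates* two vertices if it contains exactly one of them. We need the standard uncrossing argument in the following form.

**Lemma 2.1** *Let $p$ be skew-supermodular. For every family $\mathcal F$ there is a laminar family $\mathcal L$ such that*

(i) *$p(\mathcal L)\ge p(\mathcal F)$;*

(ii) *no vertex lies in more members of $\mathcal L$ than of $\mathcal F$;*

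(iii) *no two vertices of $V+s$ are separated by more members of $\mathcal L$ than of $\mathcal F$.*

**Proof.** While two members $X,Y$ are neither disjoint nor nested, replace them by a pair attaining the maximum in (2.2). Both new sets are nonempty. Properties (i) and (ii) are clearly preserved, and (iii) follows from (2.3) applied to a single edge.

Taking differences decreases $\sum|W|$. Taking the intersection and union keeps $\sum|W|$ fixed and increases $\sum|W|^2$. The number of members never changes, so the process ends. □

Arrange a laminar family as a forest under inclusion, placing copies of the same set along a path. Its *$j$th layer* consists of the members at depth $j$, where roots have depth 1. Three facts are immediate.

- The members of a layer are pairwise disjoint.
- A vertex lying in exactly $h$ members is covered by layer $j$ if and only if $j\le h$.
- If exactly $\sigma$ members contain both $a$ and $a'$, then a member of layer $j$ contains both if and only if $j\le\sigma$.

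**Theorem 2.2 (Jain [10])** *Fix $S\subseteq V$, and suppose that the system $y(\delta(W))\ge r(W)$ $(W\subseteq V\setminus S)$, $0\le y\le u$, has a real solution. Then one can find in polynomial time an integer solution whose price $w\cdot y$ is at most twice the minimum over real solutions.*

Large bounds $u$ cause no difficulty: one keeps the integer part of an optimal real solution and rounds only the remainder.

## 3 Intractability

The *one-hub problem* is capacitated network design on $V+s$, with pairwise requirements, in which every edge of positive cost and capacity greater than one is incident to $s$. Let $U$ be the largest capacity of an edge of positive cost, or 1 if there is none. The following theorem combines two known results.

**Theorem 3.1** *There is a constant $C$ such that, for all large $B$, it is NP-hard to approximate within $\ln B-C\ln\ln B$ either Problem (1.1) with $w=0$ and $b\le 2B$, or the one-hub problem with $U\le2B$.*

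**Proof.** Trevisan [17] proved this bound for Set Cover with sets of size at most $B$. Apply the reduction of [15, Theorem 3.1], replacing its prohibitive costs by $\infty$.

The resulting network has one vertex $t_2$ of cost zero. For each set $S_i$ it has a vertex $s_i$ of cost 1, demand zero and total incident capacity $2|S_i|$. All other vertices have infinite cost. The set $\{t_2\}\cup\{s_i\mid i\in I\}$ is feasible exactly when $I$ indexes a cover. Since $b\le2B$, the first claim follows.

For the second, take $t_2$ as the hub. An edge $t_2s_i$ of cost 1 and capacity $2|S_i|$ has the same effect as a source at $s_i$. □

We next explain the restriction to one hub. The *smallest $\ell$-edge subgraph problem* asks for a minimum number of vertices that induce at least $\ell$ edges. Our reduction simulates arcs by undirected edges, a device used in [5, 15].

**Theorem 3.2** *Consider capacitated network design with a single requirement $r(s,t)$, in which every edge of positive cost is incident to $s$ or $t$. The smallest $\ell$-edge subgraph problem in bipartite graphs reduces to this problem, with solution costs preserved exactly.*

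**Proof.** Let the bipartite graph have sides $A_1,A_2$ and edge set $F$. For each edge $a_1a_2\in F$ with $a_i\in A_i$, create free unit-capacity edges $sa_2$, $a_2a_1$ and $a_1t$. For each $a\in A_1$ offer an edge $sa$, and for each $a\in A_2$ an edge $at$, of cost 1 and capacity $2\deg_F(a)$. Set $r(s,t)=|F|+2\ell$.

Suppose that the offered edges at $B_1\subseteq A_1$ and $B_2\subseteq A_2$ are bought, and that $B_1\cup B_2$ induces $\ell'$ edges of $F$. Consider a cut $Z$ with $s\in Z$ and $t\notin Z$. The three edges created for $a_1a_2$ contribute 3 to it if $a_1\in Z$ and $a_2\notin Z$, and contribute 1 otherwise.

In the latter case, if $a_1\in B_1$ and $a_2\in B_2$, one of the bought edges $sa_1$, $a_2t$ is cut, and we assign two units of its capacity to $a_1a_2$. Thus every cut has capacity at least $|F|+2\ell'$. Equality holds for $Z=\{s\}\cup B_1\cup(A_2\setminus B_2)$. The purchase is therefore feasible exactly when $\ell'\ge\ell$. □

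By the standard relation between this problem and densest subgraph with a size constraint, a polylogarithmic ratio for two hubs would contradict the Exponential Time Hypothesis [13].

## 4 The Extended Problems

Two further problems reduce to (2.1) by the same gadget. To *attach an option* $(\alpha,\eta,q)$ to a vertex $v$ is to add a vertex $v'$ of opening cost $\alpha$ and no requirements, together with an edge $v'v$ of price $\eta$ and bound $q$. If $v'$ is not opened, this edge leads to a leaf and carries no flow. If $v'$ is opened, it becomes an edge $sv$. In both reductions the original vertices receive opening cost $\infty$.

**Lemma 4.1** *The one-hub problem reduces without loss to Problem (2.1) with $b\le\min\{k,U\}$.*

**Proof.** Keep each free edge and each unit-capacity edge, using its cost as the price and its capacity as the bound. Every other edge has the form $sv$. If it has cost $\alpha$ and capacity $q$, replace it by the option $(\alpha,0,q)$ at $v$. □

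Following [15], we may also let the cost of a source depend on its supply. Given monotone concave functions $c_v:\mathbb R_+\to\mathbb R_+$ with $c_v(0)=0$, consider

$$
\begin{array}{ll}
\text{Minimize} & \sum_{v\in V}c_v(x(v))+w\cdot y\\
\text{subject to} & y(\delta(W))+x(W)\ge r(W)\quad(W\subseteq V),\\
& x\in\mathbb Z_+^V,\quad y\in\mathbb Z^E,\quad 0\le y\le u .
\end{array}\tag{4.1}
$$

This contains the integral extended source location problem of [15] for undirected edge-connectivity. We may assume $x\le k$.

**Lemma 4.2** *Suppose that each $c_v$ is given explicitly as $c_v(x)=\min_i(\alpha_i+\eta_ix)$ for $x>0$, with rational $\alpha_i,\eta_i\ge0$. Then (4.1) reduces without loss to (2.1) with the same $k$. If the $c_v$ are given by value oracles, there is a reduction with loss $1+\varepsilon$ for any fixed rational $\varepsilon>0$.*

**Proof.** In the first case, attach the options $(\alpha_i,\eta_i,k)$ to $v$. Any supply $0<x\le k$ is available through one option at cost $c_v(x)$. Conversely, suppose that the opened options carry amounts $x_i$, and let $j$ be one of them with least slope. Then

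$$c_v\Big(\sum_i x_i\Big)\le\alpha_j+\eta_j\sum_i x_i\le\sum_i(\alpha_i+\eta_ix_i).$$

In the second case, attach the options $(c_v(q_j),0,q_j)$, where $q_j=\lfloor(1+\varepsilon)^j\rfloor$ for $j=0,1,\dots$, up to the first $q_j\ge k$. Every integer $1\le x\le k$ satisfies $x\le q_j\le(1+\varepsilon)x$ for some $j$, and concavity gives $c_v(q_j)\le(1+\varepsilon)c_v(x)$. The converse holds because $c_v$ is monotone and subadditive. □

## 5 Approximation Algorithms

In Sections 5.1–5.3 we assume $c>0$. This loses nothing, since vertices of cost zero can be opened and identified with $s$ without increasing $b$.

### 5.1 Partial Designs

A *partial design* is a triple $(S,y,z)$, where $S\subseteq V$, $y\in\mathbb Q^E$ satisfies $0\le y\le u$, and $z\in\mathbb Q_+^V$ vanishes on $S$ and on vertices of infinite cost, such that

$$y(\delta(W))+z(W)\ge r(W)\qquad(W\subseteq V\setminus S).\tag{5.1}$$

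Its *rent* is $c\cdot z$. Define

$$L(S)=\min\{w\cdot y+c\cdot z\mid (S,y,z)\text{ is a partial design}\}.$$

**Lemma 5.1** *If $(S,y)$ is a design of finite cost and $\chi_S$ is the indicator vector of $S$, then $(\emptyset,y,b\chi_S)$ is a partial design.*

**Proof.** We only need to check sets $W$ that meet $S$. The claim is clear if $b=k$, so let $b=b_0$. Choose $a\in W$ and $a'\notin W$ with $r(a,a')=r(W)$. If $a\in S$, then $r(W)\le r(\{a\})\le b$. Otherwise,

$$r(W)\le r(W\setminus S)\le y(\delta(W\setminus S))\le y(\delta(W))+b\,|W\cap S|.\qquad\square$$

**Lemma 5.2** *Given $S\subseteq V$ of finite cost, one can find in polynomial time a design of cost at most $c(S)+2L(S)$.*

**Proof.** For each $v\notin S$ of finite cost, regard $z(v)$ as the capacity of a new edge $sv$ with price $c(v)$ and bound $k$. Truncating $z$ at $k$ preserves (5.1). So Theorem 2.2 gives a partial design $(S,y,z)$ with integer $y,z$ and $w\cdot y+c\cdot z\le2L(S)$. Opening every vertex with $z(v)\ge1$, in addition to $S$, costs at most $c\cdot z$ and yields a design. □

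With $S=\emptyset$, these lemmas already give ratio $2b$. The task is to find a better $S$.

### 5.2 Subadditivity of the Savings

Fix a partial design $(S,y,z)$ and a vertex $v\notin S$ of finite cost. A *move at $v$* is a pair $(y',z')$ with $y'\ge0$ such that $(S\cup\{v\},y+y',z')$ is a partial design. A move always exists: take $y'=0$ and reset $z(v)$ to zero. For a rational $M\ge0$, put

$$G_v=\min\{M\,w\cdot y'+c\cdot z'\mid (y',z')\text{ is a move at }v\}.\tag{5.2}$$

Thus $c\cdot z-G_v$ is the largest net saving from a move at $v$ when link prices are multiplied by $M$.

**Theorem 5.3** *Let $(S^*,y^*)$ be a design of finite cost, and suppose that $T=S^*\setminus S$ is nonempty. Then*

$$\sum_{v\in T}(c\cdot z-G_v)\ \ge\ c\cdot z-M\,w\cdot y^*.\tag{5.3}$$

Each move on the left pays for its own links, yet $y^*$ is paid for only once on the right.

**Proof.** Put $K=|T|$, $\bar u=u-y$ and $p(W)=r(W)-y(\delta(W))$. The function $p$ is skew-supermodular. Let $\bar y=\max\{y^*-y,0\}$ coordinatewise, so that $\bar y\le\bar u$ and $\bar y\le y^*$. Feasibility of the two solutions gives

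$$p(W)\le z(W)\quad(W\subseteq V\setminus S),\qquad p(W)\le\bar y(\delta(W))\quad(W\subseteq V\setminus S^*).\tag{5.4}$$

*Step 1: one laminar family for each source.* The dual of the linear program (5.2) has a variable $\pi_W\ge0$ for each nonempty $W\subseteq V\setminus(S\cup\{v\})$ and a variable $\mu(e)\ge0$ for each edge:

$$
\begin{array}{ll}
\text{Maximize}&\sum_W\pi_W\,p(W)-\bar u\cdot\mu\\[2pt]
\text{subject to}&\sum_{W\ni a}\pi_W\le c(a)\quad(a\in V),\\[2pt]
&\sum_{W:\,e\in\delta(W)}\pi_W\le Mw(e)+\mu(e)\quad(e\in E).
\end{array}
$$

The primal is feasible and bounded below. For each $v\in T$ choose a rational optimal dual solution $(\pi^v,\mu^v)$, and let $N$ be a common denominator of all the $\pi^v_W$. Apply Lemma 2.1 to the family containing $N\pi^v_W$ copies of each $W$, and call the resulting laminar family $\mathcal L^v$.

Let $h_v(a)$ be the number of members of $\mathcal L^v$ containing $a\in V+s$. For an edge $e=aa'$, let $\sigma_v(e)$ be the number containing both ends. The number separating the ends is

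$$\ell_v(e)=h_v(a)+h_v(a')-2\sigma_v(e).$$

By Lemma 2.1, $h_v$ vanishes on $S\cup\{v,s\}$, and

$$p(\mathcal L^v)\ge N(G_v+\bar u\cdot\mu^v),\qquad h_v(a)\le Nc(a)\ \ (a\in V),\qquad \ell_v(e)\le N\big(Mw(e)+\mu^v(e)\big).\tag{5.5}$$

Put $h(a)=\min_{v\in T}h_v(a)$ and $\sigma(e)=\min_{v\in T}\sigma_v(e)$. Then $h$ vanishes on $S\cup T$, which contains $S^*$.

*Step 2: merging layers of equal depth.* For $j\ge1$, let $\mathcal F_j$ be the multiset union of the $j$th layers of the $K$ families $\mathcal L^v$. Only finitely many $\mathcal F_j$ are nonempty. By (5.5), the members of $\mathcal F_j$ are subsets of

$$V_j=\{a\in V\setminus S\mid j\le Nc(a)\}.$$

Each vertex $a$ lies in at most $K$ members of $\mathcal F_j$, and it lies in exactly $K$ only if $j\le h(a)$.

Apply Lemma 2.1 to $\mathcal F_j$. The result is a laminar family of subsets of $V_j$ with at most $K$ layers. Let $\mathcal Q_j$ be its $K$th layer, which may be empty. Each of the first $K-1$ layers consists of disjoint subsets of $V_j$, so its $p$-value is at most $z(V_j)$ by (5.4). Hence

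$$p(\mathcal F_j)\le(K-1)\,z(V_j)+p(\mathcal Q_j).$$

Summing over $j$ and using $\sum_jz(V_j)\le N\,c\cdot z$, we obtain

$$\sum_{v\in T}p(\mathcal L^v)\le(K-1)N\,c\cdot z+\sum_jp(\mathcal Q_j).\tag{5.6}$$

By Lemma 2.1(ii), a vertex $a$ covered by $\mathcal Q_j$ lies in $K$ members of $\mathcal F_j$, so $j\le h(a)$. In particular, every member of $\mathcal Q_j$ avoids $S^*$.

*Step 3: the load of an edge.* Fix $e=aa'$. Let $\ell(e)$ be the number of pairs $(j,Q)$ with $Q\in\mathcal Q_j$ and $e\in\delta(Q)$. We claim that

$$\ell(e)\le\max_{v\in T}\ell_v(e).\tag{5.7}$$

Suppose first that $j\le\sigma(e)$. For every $v\in T$, one member of layer $j$ of $\mathcal L^v$ contains both $a$ and $a'$, and the other members of that layer contain neither. Thus no member of $\mathcal F_j$ separates $a$ from $a'$. By Lemma 2.1(iii), no member of $\mathcal Q_j$ does.

It follows that a member of $\mathcal Q_j$ can contain $a$ but not $a'$ only when $\sigma(e)<j\le h(a)$. There is at most one such member for each $j$. The same holds with $a$ and $a'$ exchanged. Since $\sigma(e)\le\min\{h(a),h(a')\}$, we get

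$$\ell(e)\le h(a)+h(a')-2\sigma(e).$$

Choose $v\in T$ with $\sigma_v(e)=\sigma(e)$. The right side is at most $h_v(a)+h_v(a')-2\sigma_v(e)=\ell_v(e)$. This proves (5.7).

*Step 4: comparison with the design.* The members of every $\mathcal Q_j$ avoid $S^*$. By (5.4), (5.7), (5.5) and $\bar y\le\min\{y^*,\bar u\}$,

$$
\sum_jp(\mathcal Q_j)\le\sum_e\bar y(e)\ell(e)\le N\sum_e\bar y(e)\Big(Mw(e)+\sum_{v\in T}\mu^v(e)\Big)\le N\Big(M\,w\cdot y^*+\sum_{v\in T}\bar u\cdot\mu^v\Big).
$$

Insert this and the first inequality of (5.5) into (5.6). The terms $\bar u\cdot\mu^v$ cancel, leaving

$$\sum_{v\in T}G_v\le(K-1)\,c\cdot z+M\,w\cdot y^*,$$

which is (5.3). □

### 5.3 A Greedy Algorithm

Fix a parameter $\gamma\in\{1/2,1\}$, which sets the weight of opening costs relative to link prices. The *expense* of a move $(y',z')$ at $v$ is $\gamma c(v)+w\cdot y'$. Its *efficiency* is

$$\frac{c\cdot z-c\cdot z'}{\gamma c(v)+w\cdot y'} .$$

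**Lemma 5.4** *Let $(S,y,z)$ be a partial design, and let $(S^*,y^*)$ be a design of finite cost with $S^*\not\subseteq S$. Put $\Lambda=\gamma c(S^*)+w\cdot y^*$. Then some move has efficiency at least $c\cdot z/\Lambda$.*

**Proof.** Apply Theorem 5.3 with $M=c\cdot z/\Lambda$. The right side of (5.3) equals $M\gamma c(S^*)$, which is at least $M\gamma c(T)$. Hence $c\cdot z-G_v\ge M\gamma c(v)$ for some $v\in T$. A move attaining $G_v$ has efficiency at least $M$. □

The algorithm begins by solving the problem with heavily discounted rents. This bounds the initial rent by $b/\gamma$ times the optimum, which is why the final ratio does not depend on $n$.

**Algorithm** OPEN_AND_INSTALL

**Input:** An instance of (2.1) and $\gamma\in\{1/2,1\}$.

**Output:** A design.

**Step 0.** Put $\beta=b/\gamma$. Find a partial design $(\emptyset,y_0,z_0)$ minimizing $w\cdot y_0+(c\cdot z_0)/\beta$. Set $S_0:=\emptyset$ and $i:=0$.

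**Step 1.** While some vertex of finite cost lies outside $S_i$, do the following.

(I) Among all moves for $(S_i,y_i,z_i)$, find a move $(y',z')$ of maximum efficiency, say at $v$.

(II) Set $(S_{i+1},y_{i+1},z_{i+1}):=(S_i\cup\{v\},\,y_i+y',\,z')$ and $i:=i+1$.

**Step 2.** Apply Lemma 5.2 to each of $S_0,S_1,\dots,S_i$, and output the cheapest design found. □

**Lemma 5.5** *The algorithm can be implemented in polynomial time.*

**Proof.** There are at most $n$ iterations. We may impose $z'\le k$, so that the moves at $v$ form a polytope. Its cut constraints can be separated by one maximum flow computation per pair of vertices, with $z'$ treated as capacity to the hub.

The efficiency is a ratio of affine functions whose denominator $g(\xi)$ is positive on this polytope. The projective map $\xi\mapsto(\xi,1)/g(\xi)$ makes the objective linear, maps vertices to vertices, and preserves polynomial-time separation. The ellipsoid method [9] therefore finds an optimal vertex. Step 0 is a linear program over a polytope of the same kind, and is feasible by Lemma 5.1.

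It remains to bound the size of the numbers. The constraint matrix of each move polytope has entries $0,\pm1$. If $y_i$ has common denominator $N_i$, Cramer's rule shows that $(y_{i+1},z_{i+1})$ has a common denominator at most $N_i\,(n+m)!$. Thus all numbers have polynomial length. □

**Theorem 5.6** *Algorithm OPEN_AND_INSTALL runs in deterministic polynomial time. With $\gamma=1$, it approximates Problem (2.1), and hence Problem (1.1), within*

$$2(1+\ln b)\le 2(1+\ln k).$$

*With $\gamma=1/2$, its output costs at most $(1+\ln 2b)\,\big(c(S^*)+2\,w\cdot y^*\big)$ for every design $(S^*,y^*)$.*

**Proof.** The running time is given by Lemma 5.5. Fix a design $(S^*,y^*)$ of finite cost, and put $\Lambda=\gamma c(S^*)+w\cdot y^*$ and $R_i=c\cdot z_i$. For both values of $\gamma$, we must show that the output costs at most $2(1+\ln\beta)\Lambda$. If $\Lambda=0$, then $S^*=\emptyset$ and $L(\emptyset)=0$, so the output has cost zero. Assume $\Lambda>0$.

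The partial design $(\emptyset,y^*,b\chi_{S^*})$ has objective value $\Lambda$ in Step 0. Therefore

$$w\cdot y_0+R_0/\beta\le\Lambda.\tag{5.8}$$

Define the increasing, concave and differentiable function

$$\varphi(t)=\begin{cases}t&\text{if }0\le t\le\Lambda,\\ \Lambda\,(1+\ln(t/\Lambda))&\text{if }t\ge\Lambda.\end{cases}$$

Let $i$ be the first index with $R_i\le\Lambda$ or $S^*\subseteq S_i$. It exists because the last set contains every vertex of finite cost.

For $j<i$, we have $R_j>\Lambda$ and $S^*\not\subseteq S_j$. By Lemma 5.4 and concavity, the move from stage $j$ to stage $j+1$ has expense at most

$$\frac{\Lambda}{R_j}(R_j-R_{j+1})=\varphi'(R_j)(R_j-R_{j+1})\le\varphi(R_j)-\varphi(R_{j+1}).$$

Summing over $j<i$ gives

$$\gamma c(S_i)+w\cdot y_i\le w\cdot y_0+\varphi(R_0)-\varphi(R_i).\tag{5.9}$$

We also have

$$L(S_i)\le w\cdot y_i+\varphi(R_i).\tag{5.10}$$

If $R_i\le\Lambda$, this is witnessed by $(S_i,y_i,z_i)$. Otherwise $S^*\subseteq S_i$, so $(S_i,y^*,0)$ is a partial design and $L(S_i)\le w\cdot y^*\le\Lambda\le\varphi(R_i)$.

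Since $\beta\ge1$, the tangent to $\varphi$ at $\beta\Lambda$ gives $\varphi(R_0)\le\Lambda\ln\beta+R_0/\beta$. Combining this with (5.8)–(5.10), we find

$$\gamma c(S_i)+L(S_i)\le w\cdot y_0+R_0/\beta+\Lambda\ln\beta\le(1+\ln\beta)\Lambda .$$

As $\gamma\ge1/2$, the design obtained from $S_i$ costs at most $c(S_i)+2L(S_i)\le2(1+\ln\beta)\Lambda$. □

By Theorem 3.1, unless P = NP, the first bound is optimal up to a factor $2+o(1)$ as $b$ grows. In the second bound, the coefficient of $c(S^*)$ is optimal up to a factor $1+o(1)$.

### 5.4 Application to the Extended Problems

Theorem 5.6 and Lemmas 4.1 and 4.2 give the following.

**Corollary 5.7** *The one-hub problem is approximable in polynomial time within $2(1+\ln\min\{k,U\})$. Problem (4.1) is approximable within $2(1+\ln k)$ for explicitly given piecewise linear costs, and within $2(1+\varepsilon)(1+\ln k)$ for costs given by value oracles.*

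### 5.5 Uniform Costs or Uniform Demands

We return to Problem (1.1) and write $d(W)=\max_{v\in W}d(v)$. Given rational capacities $\tilde y\ge0$, call a nonempty set $W$ *deficient* if $\tilde y(\delta(W))<d(W)$. A source set meets all demands exactly when it intersects every deficient set. The next lemma is the argument behind the polynomial cases in [1, 16], stated in the form that we need.

**Lemma 5.8** *If $c$ or $d$ is uniform, one can find in polynomial time a set $S$ intersecting all deficient sets, together with pairwise disjoint deficient sets $W_v\ni v$ for $v\in S$, such that $c(v)=\min_{a\in W_v}c(a)$.*

**Proof.** Order the vertices by nondecreasing demand if $c$ is uniform, and by nonincreasing cost otherwise. Start from $S=V$, and delete each vertex in turn if the remaining set still intersects all deficient sets.

When $v$ is retained, choose an inclusion-minimal deficient set $W_v$ avoiding the current $S\setminus\{v\}$. Maximum flows decide whether a set contains a deficient set, so $W_v$ can be found by removing vertices one at a time. It contains $v$, and its other vertices were deleted earlier. Hence $d(W_v)=d(v)$ and $c(v)=\min_{a\in W_v}c(a)$.

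Suppose that $W_v\cap W_{v'}\ne\emptyset$ for distinct retained vertices $v,v'$. Then $W_v\setminus W_{v'}$ contains $v$ and is a proper subset of $W_v$, so its cut has capacity at least $d(v)$. Likewise, the cut of $W_{v'}\setminus W_v$ has capacity at least $d(v')$. The cuts of $W_v$ and $W_{v'}$ have total capacity less than $d(v)+d(v')$, contradicting (2.3). □

**Theorem 5.9** *If $c$ or $d$ is uniform, Problem (1.1) is approximable within 3 in polynomial time.*

**Proof.** We use inequalities of knapsack-cover type and separate them only as needed, following Carr *et al.* [3]. For nonempty $W\subseteq V$ and $F\subseteq E$, put $q(W,F)=d(W)-u(\delta(W)\cap F)$. Every design $(S,y)$, with $x=\chi_S$, satisfies

$$y(\delta(W)\setminus F)\ge q(W,F)\,(1-x(W))\qquad\text{whenever }q(W,F)>0.\tag{5.11}$$

For a budget $B$, let $P_B$ be the polytope defined by (5.11), $0\le x\le1$, $0\le y\le u$ and $c\cdot x+w\cdot y\le B$, with $x=0$ on vertices of infinite cost.

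Let $(x,y)$ satisfy all these constraints except possibly (5.11). Put

$$F=\{e\mid y(e)\ge\tfrac23u(e)\},\qquad \tilde y=\min\{u,\tfrac32y\},$$

and apply Lemma 5.8 to $\tilde y$. Each $W_v$ is deficient, so $y(\delta(W_v)\setminus F)<\frac23q(W_v,F)$. In particular, $q(W_v,F)>0$.

If (5.11) fails for some $(W_v,F)$, we have a separating inequality. Otherwise $x(W_v)>1/3$ for all $v\in S$, and the properties in Lemma 5.8 give $c(S)\le3\,c\cdot x$. Theorem 2.2 then supplies integer capacities for $S$ of price at most $2\,w\cdot\tilde y\le3\,w\cdot y$. This is a design of cost at most $3B$.

Thus the ellipsoid method [9] either finds such a design or proves $P_B$ empty. The latter cannot happen if $B$ is at least the optimum. After scaling the costs to integers, binary search on $B$ proves the theorem. □

## 6 Conclusion

For edge-connectivity requirements in undirected networks, sources and linearly priced links can be chosen together within ratio $2(1+\ln k)$. The same method gives a logarithmic ratio for capacitated network design with one hub, while two hubs already encode the smallest $\ell$-edge subgraph problem.

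Two questions remain open. First, a factor 2 separates our ratio from the lower bound. An algorithm with cost $(1+o(1))\ln b\cdot c(S^*)+O(1)\,w\cdot y^*$ would close this gap. Second, our algorithm uses the ellipsoid method, and we do not know a combinatorial algorithm with a logarithmic ratio.
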